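# On the Price of Greedy Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational resampling (VR) is a deterministic resampling scheme for sequential Monte Carlo (SMC) algorithms. Like other schemes which minimise a divergence, it is *greedy*: it never discards a particle while keeping a lighter one. Finke et al. (2026a) proved that VR has a truncation bias which persists as the number of particles, $N$, grows. In this paper, we determine the best accuracy that greedy resampling can achieve in strongly mixing models when survivors pass their weight on to their offspring. We first show that a change to the initialisation of weighted VR gives a mean-square error (MSE) of $\mathrm{O}(\log N/N)$, uniformly in time. We then prove a matching lower bound for every greedy scheme, under conditions which allow Gaussian likelihoods. The optimal MSE over $T$ steps is of order $\min\{T,\log N\}/N$, compared with $1/N$ for multinomial resampling. Finally, we identify the exact exponent of the truncated mass as an increment of the Kullback–Leibler divergence between prior and posterior.

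## 1 INTRODUCTION

Sequential Monte Carlo (SMC) methods (Gordon et al., 1993; Chopin and Papaspiliopoulos, 2020) track a sequence of distributions with $N$ weighted particles. Their long-run accuracy is due to resampling. With multinomial resampling and a mixing model, the mean-square error (MSE) is $\mathrm{O}(1/N)$ uniformly in time (Del Moral and Guionnet, 2001; Le Gland and Oudjane, 2004).

Kviman et al. (2024) proposed to replace the random resampling step by an optimisation, called *variational resampling (VR)*. Finke et al. (2026a) separated the bias of VR into a weighting bias, which they removed, and a truncation bias, which they showed to persist as $N\to\infty$. This leaves two questions about the whole approach. Can any scheme of this kind give a filter which converges uniformly in time? If so, can it match random resampling? We show that the first answer is yes and that the second is no, by exactly a logarithmic factor.

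**Sequential Monte Carlo.** Let $(X_t)_{t\ge1}$ be a Markov chain (the *prior*) on $\mathsf X=\mathbb R^d$ with transition kernels $M_t$, where $M_1(x,\cdot)$ is the initial law for every $x$. For potential functions $G_t\colon\mathsf X\to[0,1]$, the likelihood and the filter are

$$\mathcal Z_t:=\mathbb E\Big[\prod_{s=1}^tG_s(X_s)\Big],\qquad \pi_t(f):=\frac1{\mathcal Z_t}\mathbb E\Big[f(X_t)\prod_{s=1}^tG_s(X_s)\Big].$$

Algorithm 1 approximates both. Its Step 3 is the truncate-and-reweight procedure that Finke et al. (2026a) proposed for general deterministic schemes.

**Algorithm 1 (SMC).** Fix a probability vector $\widetilde W_0^{1:N}$ and arbitrary $\widetilde X_0^{1:N}$. For $t=1,2,\dots$:

1. sample $X_t^n\sim M_t(\widetilde X_{t-1}^n,\cdot)$ independently, and set $W_t^n\propto\widetilde W_{t-1}^nG_t(X_t^n)$ with $\sum_nW_t^n=1$;
2. choose offspring numbers $K_t^{1:N}$ such that $\sum_nK_t^n\le N$ and the *truncated mass* $\varepsilon_t:=\sum_{n:K_t^n=0}W_t^n$ is less than $1$;
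3. form $(\widetilde X_t^{1:N},\widetilde W_t^{1:N})$ from $K_t^n$ copies of each $X_t^n$, with weight $W_t^n/[K_t^n(1-\varepsilon_t)]$ per copy. Unused places get weight zero.

If all the products in Step 1 vanish, we set $W_t^n:=\widetilde W_{t-1}^n$. Particle $n$ is *discarded* if $K_t^n=0$ and *survives* otherwise. The estimates are

$$\hat\pi_t:=\sum_nW_t^n\delta_{X_t^n},\qquad\tilde\pi_t:=\sum_n\widetilde W_t^n\delta_{\widetilde X_t^n},\qquad\widehat{\mathcal Z}_T:=\prod_{t=1}^T\sum_n\widetilde W_{t-1}^nG_t(X_t^n).$$

For random probability measures, we use the norm $\|\mu-\mu'\|:=\sup_{|f|\le1}\mathbb E[(\mu(f)-\mu'(f))^2]^{1/2}$. We write $\mathrm{MSE}(\tilde\pi_t):=\|\tilde\pi_t-\pi_t\|^2$, and similarly for other estimates.

**Greedy resampling.** A *scheme* is any rule for Step 2. It may depend on the particle locations, the past, the model and extra randomness. We call it *greedy* if

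$$K_t^n=0\ \text{ and }\ K_t^m\ge1\quad\Longrightarrow\quad W_t^n\le W_t^m.$$

Keeping the heaviest particles is greedy, and so is a weight cut-off. So is minimising an $f$-divergence $\sum_nW^nf(K^n/(NW^n))$ subject to $\sum_nK^n=N$, for positive weights and strictly convex $f\colon[0,\infty)\to\mathbb R$. Indeed, $u\mapsto(f(u)-f(0))/u$ is strictly increasing, so handing all offspring of a survivor to a heavier discarded particle would lower the objective. VR is the case $f(u)=u\log u$.

Greedy selection also underlies the particle methods of Saeedi et al. (2017) and Trojan et al. (2026), who motivate it by a Kullback–Leibler (KL) criterion. Bolić et al. (2004) used deterministic weight thresholds to reduce computation. We know of no earlier time-uniform convergence result for greedy resampling on general state spaces, nor of a lower bound for the whole class.

Two other families of schemes are related but not greedy. The first splits heavy particles and thins light ones *at random* (Grassberger, 1997; Gandy and Lau, 2016). The validity theory of Finke et al. (2026b) relies on such a positive chance of survival. The second uses the particle locations. It includes the sorted deterministic scheme of Kitagawa (1996), proved consistent by Gerber et al. (2019), and transport methods (Reich, 2013; Li et al., 2026).

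**Contributions.** Our results, for strongly mixing models, are as follows.

1. We introduce *constrained VR* (Algorithm 2), which is deterministic, greedy and uses only the weights. Theorem 1 proves that its MSE is $\mathrm O(\log N/N)$ uniformly in time.
2. Theorem 2 gives a matching lower bound for all greedy schemes. Hence no choice of divergence recovers the Monte Carlo rate. In time-homogeneous models satisfying our assumptions, the only exception is a potential which vanishes with positive probability (Corollary 1).
3. Proposition 1 shows that greedy schemes with equal resampled weights are inconsistent. Uneven weights are therefore necessary.
4. Theorem 3 gives the exact exponent of the mass truncated by constrained VR.

## 2 ERROR OF GREEDY RESAMPLING

### 2.1 Motivating example

Repeat the Gaussian toy example of Finke et al. (2026a) at every step. That is, $M_t(x,\cdot)=\mu:=\mathrm N(0,5)$ and $G_t(x)=\exp(-2x^2/5)$, so that $\pi_t=\pi:=\mathrm N(0,1)$. The log-weight of a particle which is left alone falls at the rate

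$$L:=\mathrm{KL}(\mu\|\pi)=2-\tfrac12\log5\approx1.195.$$

Suppose that each step discards the $B$ lightest particles and uses their places to split the heaviest. Heuristically, this has two effects.

1. *Variance.* Splitting keeps the largest weights near $1/B$, so the variance is of order $1/B$.
2. *Truncation.* Each place is reused about once in $N/B$ steps. Its occupant then has weight about $\mathrm e^{-LN/B}/B$, so $\varepsilon_t\approx\mathrm e^{-LN/B}$.

VR replaces a fixed fraction of the particles, so its truncated mass does not vanish. Taking $B$ of order $N/\log N$ balances the two effects. The next three sections make this rigorous and show that no other greedy strategy does better.

### 2.2 Upper bound

For $u\ge0$ and $k\in\{0,1,\dots\}$, let $\chi_u(k):=uk^k/(k+1)^{k+1}$, with $0^0:=1$. This is the priority function of Kviman et al. (2024).

**Algorithm 2 (constrained VR).** Given $W^{1:N}$ and $B\in\{1,\dots,N\}$, and breaking ties by index:

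1. set $K^n:=0$ for the $B$ lightest particles and $K^n:=1$ for all others;
2. repeat $B$ times: find $n$ maximising $\chi_{W^n}(K^n)$ and increase $K^n$ by $1$.

For $B=N$, Algorithms 1 and 2 give the weighted VR of Finke et al. (2026a). For general $B$ and positive weights, Algorithm 2 minimises the VR objective subject to discarding at most $B$ particles. This follows by rearrangement and from the identity $K\log(K/u)=-\sum_{k<K}\log\chi_u(k)$. With a heap, the cost is $\mathrm O(N+B\log N)$.

We always start constrained VR from $\widetilde W_0^n:=1/B$ for $n\le B$ and $\widetilde W_0^n:=0$ otherwise. This avoids truncation during the first steps.

**Assumption 1.** *There are $c_0\in(0,1)$ and non-atomic probability measures $\nu_t$ such that, for all $t$ and $x$,*

$$c_0\nu_t\le M_t(x,\cdot)\le c_0^{-1}\nu_t,\qquad\mathrm{var}_{\nu_t}[G_t]\ge c_0.$$

The first condition is the usual strong mixing condition. The second says that the observations are informative. Non-atomicity is only used for Theorem 2 and Proposition 2.

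Throughout, $N\ge8$. The constants $c,C\in(0,\infty)$ may change from line to line and depend only on the constants in the assumptions in force. We write $\asymp$ for equality up to such constants.

The price of greedy resampling is measured by

$$\tau_{t,N}:=\Big[\nu_t\Big(\min\Big\{1,\frac{\log(1/G_t)}{\log N}\Big\}\Big)\Big]^{-1},\qquad\underline\tau_N:=\inf_t\tau_{t,N},\qquad\overline\tau_N:=\sup_t\tau_{t,N}.$$

This is roughly the time a weight needs to fall by a factor $N$. Since $\log(1/G_t)\ge1-G_t$ and $\nu_t(1-G_t)\ge c_0$,

$$1\le\underline\tau_N\le\overline\tau_N\le c_0^{-1}\log N.\tag{1}$$

All theorems and propositions are proved in Supplementary Appendix A.

**Theorem 1.** *Under Assumption 1, constrained VR with $1\le B\le N/4$ satisfies, for all $t\ge1$,*

$$\mathrm{MSE}(\hat\pi_t)+\mathrm{MSE}(\tilde\pi_t)\le C\Big(\frac1B+\mathrm e^{-cN/B}\Big).$$

*The exponential term can be dropped if $t\le N/(4B)$ or if $B\le cN/\overline\tau_N$. In the latter case, for all $T\ge1$ and $x\in(0,1]$,*

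$$\mathbb P\big(|\log(\widehat{\mathcal Z}_T/\mathcal Z_T)|>x\big)\le\frac{CT}{Bx^2}.$$

By (1), the choice $B=\lfloor cN/\log N\rfloor$ gives a time-uniform MSE of $\mathrm O(\log N/N)$ at cost $\mathrm O(N)$ per step. Moreover, $\mathrm O(T\log T)$ particles suffice to estimate the likelihood to a fixed relative accuracy.

### 2.3 Lower bound

Finke et al. (2026a) showed that VR cuts off a region of the form $\{G_t\le\beta\}$. The next assumption says that such regions carry at least polynomial mass.

**Assumption 2.** *There are $c_1>0$ and $\alpha\ge1$ such that $\pi_t(\{G_t\le\beta\})\ge c_1\beta^\alpha$ for all $t$ and all $\beta\in(0,1]$.*

We first rule out equal weights.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with any greedy scheme for which $\sum_nK_t^n=N$, but set $\widetilde W_t^n:=1/N$ for all $t\ge0$. Then $\mathrm{MSE}(\tilde\pi_t)\ge c$ for all $t\ge1$ and all $N$.*

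We now return to the weights of Algorithm 1 and state our main result.

**Theorem 2.** *Let Assumption 1 hold and let $T\ge1$. Run Algorithm 1 with arbitrary initial weights, and suppose that either*

*(a) the scheme is greedy and Assumption 2 holds; or*

*(b) the scheme is arbitrary and $T^{-1}\sum_{t=1}^T\mathbb E[\varepsilon_t]\le N^{-\gamma}$ for a constant $\gamma\in(0,1]$.*

*Then*

$$\frac1T\sum_{t=1}^T\mathrm{MSE}(\tilde\pi_t)\ge c\,\frac{\min\{T,\underline\tau_N\}}N.$$

The proof has three steps. First, an accurate greedy scheme can only discard weights which are polynomially smaller than $1/N$. Second, each useful new particle must therefore be carried for about $\underline\tau_N$ steps, so only about $N/\underline\tau_N$ of them can be created per step. Third, the effective sample size cannot exceed a constant multiple of this rate.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose that $\overline\tau_N\le C\underline\tau_N$. Then, uniformly in $N$ and $T\in\mathbb N\cup\{\infty\}$,*

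$$\mathcal R(N,T):=\inf\ \sup_{t\le T}\mathrm{MSE}(\tilde\pi_t)\asymp\frac{\min\{T,\overline\tau_N\}}N,$$

*where the infimum is over all greedy schemes and initial weights. The condition on $\overline\tau_N$ holds in both of the following cases.*

1. *If $\sup_t\nu_t(|\log G_t|)<\infty$, then $\mathcal R(N,T)\asymp\min\{T,\log N\}/N$.*
2. *If $(\nu_t,G_t)=(\nu,G)$ for all $t$, then $\mathcal R(N,\infty)=\mathrm O(1/N)$ if and only if $\nu(\{G=0\})>0$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $B=\lfloor\max\{N/(4T),cN/\overline\tau_N\}\rfloor$ and $c\le1/4$. If this integer is zero, use $\mathrm{MSE}\le4$ instead. In Case 1, $\underline\tau_N\ge c\log N$ and (1) applies. In Case 2, $1/\tau_{t,N}\to\nu(\{G=0\})$ by dominated convergence. □

The lower bound concerns $\tilde\pi_t$, the approximation analysed by Finke et al. (2026a). It cannot hold for $\hat\pi_{t+1}$ in every model, because a memoryless kernel erases the effect of truncation. However, it does hold for the usual estimate $\hat\pi_{t|t+1}:=\sum_nW_{t+1}^n\delta_{\widetilde X_t^n}$ of the lag-one smoothing distribution $\pi_{t|t+1}$.

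**Proposition 2.** *Under Assumption 1, every scheme satisfies $\mathrm{MSE}(\hat\pi_{t|t+1})\asymp\mathrm{MSE}(\tilde\pi_t)$.*

### 2.4 Truncated mass

Let $\bar G_t:=G_t\mathcal Z_{t-1}/\mathcal Z_t$, with $\mathcal Z_0:=1$. Taking expectations under the prior, define

$$L_{s,t}:=-\sum_{r=s+1}^t\mathbb E[\log\bar G_r(X_r)].$$

Then $L_{0,t}=\mathrm{KL}(\text{prior}\,\|\,\text{posterior})$ for the path $X_{1:t}$, and $L_{s,t}=L_{0,t}-L_{0,s}$.

**Theorem 3.** *Let Assumption 1 hold and let $\sup_t\nu_t(|\log G_t|^8)<\infty$. Run constrained VR with $B=B_N$, where $\ell:=N/B\to\infty$ and $\ell^2/B\to0$ as $N\to\infty$. Then, for any times $t=t_N\ge2\ell$,*

$$\frac{\log\varepsilon_t+L_{t-\lfloor\ell\rfloor,t}}{\ell}\longrightarrow0\quad\text{in probability}.$$

Since $\varepsilon_t$ is the total-variation distance between $\hat\pi_t$ and $\tilde\pi_t$, this describes the full error of one resampling step. No stationarity is required.

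## 3 ILLUSTRATION

We evaluate the results in three models.

**Gaussian toy example.** The model from Section 2.1 satisfies Assumption 1 with $\nu_t=\mu$ and Assumption 2 with $\alpha=2$. Its optimal time-uniform MSE is therefore of order $\log N/N$. If $N/B\sim\kappa\log N$, Theorem 3 gives $\varepsilon_t=N^{-\kappa L+\mathrm o(1)}$ in probability. The truncated mass is thus negligible relative to $B^{-1/2}$ when $\kappa>1/(2L)\approx0.42$, and dominates it when $\kappa<1/(2L)$.

**Nonlinear state-space model.** Let $X_t=a(X_{t-1})+\zeta_t$, with $X_0=0$, $a$ bounded and $\zeta_t$ standard Laplace. Let $G_t(x)=\exp(-(y_t-x)^2/2)$ for a bounded observation sequence. Assumption 1 holds with $\nu_t$ the Laplace law. The density of $\pi_t$ is at least $c\exp(-|x|-(y_t-x)^2/2)$, so Assumption 2 holds with $\alpha=2$. The optimal MSE is of order $\min\{T,\log N\}/N$.

**Hard constraints.** Let $M_t(x,\cdot)$ be uniform on $[-2,2]$ and $G_t(x)=\max\{0,1-|x|\}$. Then $\pi_t(\{G_t\le\beta\})=\beta^2$ and $\tau_{t,N}\le2$. Here constrained VR attains the rate $1/N$ with $B$ proportional to $N$.

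## 4 CONCLUSION

We have determined the optimal order of the error of greedy resampling. The truncation bias of VR can be made to vanish, uniformly in time and without randomising the resampling step, by using uneven weights and replacing particles slowly. When $\log G_t$ has bounded mean, this costs a factor $\log N$ in MSE, and under Assumption 2 no greedy scheme avoids that cost.

Our analysis has three limitations. Strong mixing excludes models such as the linear-Gaussian autoregression. The lower bounds cover equal weights and the weights of Finke et al. (2026a), but not arbitrary reweighting. Finally, potentials bounded away from zero violate Assumption 2, so only Theorem 2(b) applies to them.

# Supplementary Materials

## A PROOFS

### A.1 Preliminaries

Assumption 1 holds throughout. Set $g:=c_0^{-2}$. Since $M_t(G_t)\ge M_t(G_t^2)\ge c_0^2$, we have $G_t\le\bar G_t\le gG_t$. Let $\mathcal F_t$ contain all randomness up to and including the resampling at time $t$. Define

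$$w_t^n:=\widetilde W_{t-1}^n\bar G_t(X_t^n),\qquad z_t:=\sum_nw_t^n\le g,\qquad\tilde z_t:=z_t(1-\varepsilon_t),$$

$$\Pi_{s,t}:=\prod_{r=s+1}^t\tilde z_r,\qquad S_t:=\sum_n(\widetilde W_t^n)^2.$$

**Labelling.** The first copy of a survivor keeps its index. The remaining resampled particles, called *newborn*, take the indices of the discarded ones. This loses no generality, since schemes may depend on the past.

Write $X_t^n=F_t(\widetilde X_{t-1}^n,U_t^n)$, where $F_t$ is measurable and $U_t^{1:N}$ are independent uniform variables, independent of $\mathcal F_{t-1}$. For fixed $s$, set

$$Y_s^n:=\widetilde X_s^n,\qquad Y_r^n:=F_r(Y_{r-1}^n,U_r^n),\qquad\Lambda_{s,t}^n:=\prod_{r=s+1}^t\bar G_r(Y_r^n).$$

Given $\mathcal F_s$, the chains $Y^1,\dots,Y^N$ are independent with the prior transitions. Each agrees with its particle until that index is discarded. Thus, if $\Pi_{s,t}>0$ and index $n$ is not discarded at any time strictly between $s$ and $t$, then

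$$\frac{W_t^n}{1-\varepsilon_t}\le\frac{\widetilde W_s^n\Lambda_{s,t}^n}{\Pi_{s,t}}.\tag{2}$$

Equality holds if it has exactly one offspring at each of those times. If it also survives at time $t$, the left-hand side is at least $\widetilde W_t^n$.

**Stability.** Define

$$Q_{s,t}f(x):=\mathbb E\Big[f(X_t)\prod_{r=s+1}^t\bar G_r(X_r)\,\Big|\,X_s=x\Big],\qquad\Phi_{s,t}(\mu)(f):=\frac{\mu(Q_{s,t}f)}{\mu(Q_{s,t}1)}.$$

For $s<t$ and $f\ge0$, any two values of $Q_{s,t}f$ differ by a factor of at most $g$. Also $\pi_s(Q_{s,t}f)=\pi_t(f)$, with $\pi_0$ arbitrary. Hence

$$g^{-1}\pi_t(f)\le Q_{s,t}f\le g\,\pi_t(f).\tag{3}$$

We will repeatedly use that $r'b'=a'$ and $b>0$ imply

$$r'-\frac ab=\frac{(a'-a)-r'(b'-b)}b.\tag{4}$$

Lemma 1 is the standard perturbation argument (Del Moral, 2004). For the role of $S_t$ in time-uniform bounds, see Whiteley et al. (2016).

**Lemma 1.** *For every scheme, $\mathrm{MSE}(\hat\pi_t)+\mathrm{MSE}(\tilde\pi_t)\le C\max_{1\le s\le t}\mathbb E[S_{s-1}+\varepsilon_s^2]$.*

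*Proof.* The map $f\mapsto Q_{s,t}f/Q_{s,t}1$ is a composition of $t-s$ Markov kernels, proportional to $M_r(x,\mathrm dx')G_r(x')Q_{r,t}1(x')$. Each dominates $1/g$ times a probability measure, so it contracts oscillations by $\rho:=1-1/g$. For $|f|\le1$ and $\bar f:=f-\pi_t(f)$, this gives $|Q_{s,t}\bar f|\le2\rho^{t-s}Q_{s,t}1$. By (3) and (4),

$$\|\Phi_{s,t}(\mu)-\Phi_{s,t}(\mu')\|\le4g^2\rho^{t-s}\|\mu-\mu'\|.$$

Given $\mathcal F_{s-1}$, the sum $z_s\hat\pi_s(f)=\sum_nw_s^nf(X_s^n)$ has mean $\tilde\pi_{s-1}(Q_{s-1,s}f)$ and variance at most $g^2S_{s-1}$. So (4) gives

$$\|\hat\pi_s-\Phi_{s-1,s}(\tilde\pi_{s-1})\|\le2g^2\mathbb E[S_{s-1}]^{1/2}.$$

Also $\|\tilde\pi_s-\hat\pi_s\|\le2\mathbb E[\varepsilon_s^2]^{1/2}$. The claim follows by inserting these bounds into

$$\tilde\pi_t-\pi_t=\sum_{s=1}^t\big[\Phi_{s,t}(\tilde\pi_s)-\Phi_{s,t}(\Phi_{s-1,s}(\tilde\pi_{s-1}))\big].\qquad\square$$

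The next lemma uses Hellinger affinities, as in Kakutani (1948).

**Lemma 2.** *For $s\le t$,*

$$\mathbb E[(\Lambda_{s,t}^n)^{1/2}\mid\mathcal F_s]\le C\mathrm e^{-c(t-s)},\tag{5}$$

$$\mathbb E[(\Lambda_{s,t}^n)^{1/\log N}\mid\mathcal F_s]\le C\mathrm e^{-c(t-s)/\overline\tau_N}.\tag{6}$$

*Proof.* Drop the index $n$ and set $\psi_r:=Q_{r,t}1\in[1/g,g]$. Given $Y_{r-2}=x$, the variable

$$A_r:=\bar G_{r-1}(Y_{r-1})\bar G_r(Y_r)\psi_r(Y_r)/\psi_{r-2}(x)$$

has mean $1$ and is of the form $G_{r-1}(Y_{r-1})b(Y_r)$. The conditional law of $(Y_{r-1},Y_r)$ dominates $c_0^2\,\nu_{r-1}\otimes\nu_r$. Writing $(\nu,G):=(\nu_{r-1},G_{r-1})$, we obtain

$$1-\mathbb E[A_r^{1/2}\mid Y_{r-2}]=\tfrac12\mathbb E[(1-A_r^{1/2})^2\mid Y_{r-2}]\ge\frac{c_0^2}2\min_{y\in\mathbb R}\nu\big((1-y\sqrt G)^2\big)=\frac{c_0^2}2\,\frac{\mathrm{var}_\nu[\sqrt G]}{\nu(G)}.$$

This is at least $c_0^3/8$, because $\mathrm{var}_\nu[G]\le4\,\mathrm{var}_\nu[\sqrt G]$. Since $\Lambda_{s,t}\le g^3\prod_{j=1}^{\lfloor(t-s)/2\rfloor}A_{s+2j}$, (5) follows.

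For (6), let $u:=\log N\ge2$. The inequality $1-\mathrm e^{-y}\ge\min\{y,1\}/2$ gives $M_r(G_r^{1/u})\le1-c_0/(2\overline\tau_N)$. Therefore

$$M_r(\bar G_r^{1/u})\le\exp\Big(\frac{\log g}u-\frac{c_0}{2\overline\tau_N}\Big).$$

This proves (6) if $(\log g)/u\le c_0/(4\overline\tau_N)$. Otherwise $1/u\ge c/\overline\tau_N$. In that case, (5) and Jensen's inequality give the bound $(C\mathrm e^{-c(t-s)})^{2/u}$, which again implies (6). □

### A.2 Upper bound

**Lemma 3.** *Constrained VR with $B\le N/4$ is greedy and has the following properties at every step.*

*(i) At most $B$ particles are discarded, $\varepsilon_t\le B/N$, and $\max_n\widetilde W_t^n\le4\mathrm e/B$.*

*(ii) If $K_t^n\ge2$, each copy of particle $n$ has weight at least $1/(2\mathrm eN)$.*

*(iii) If fewer than $B$ particles are discarded, every survivor has $W_t^n\ge1/(2\mathrm eN)$.*

*Proof.* Drop the index $t$. The function $\chi_u$ is non-increasing, and $u/(\mathrm e(k+1))\le\chi_u(k)\le u/(k+1)$; the lower bound was also used by Finke et al. (2026a).

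Let $\lambda>0$ be the last maximum found in Step 2 of Algorithm 2. All earlier maxima are at least $\lambda$. So a particle selected at least once has $W^n/K^n\ge\chi_{W^n}(K^n-1)\ge\lambda$. Summing $K^n\le W^n/\lambda$ over these particles gives $B\le1/\lambda$.

At termination, every particle has $\chi_{W^n}(K^n)\le\lambda$, and hence $W^n\le\mathrm e\lambda(K^n+1)$. Summing over $n$ gives $\lambda\ge1/(2\mathrm eN)$, which proves (ii). For survivors, it also gives $W^n/K^n\le2\mathrm e/B$. The discarded particles are among the $B$ lightest, so $\varepsilon\le B/N\le1/4$, and (i) follows.

A discarded particle has $W^n=\chi_{W^n}(0)\le\lambda$. A survivor among the $B$ lightest was selected, so it has weight at least $\lambda$. The other $N-B$ particles are at least as heavy as all of these. This proves greediness and (iii). □

**Lemma 4.** *For constrained VR with $B\le N/4$ and $s<t$,*

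$$\prod_{r=s+1}^tz_r=\tilde\pi_s(Q_{s,t}1)\,\Xi\,\mathrm e^{\Gamma},$$

*where $\mathbb E[\Xi]=1$, $\mathrm{var}[\Xi]\le\mathrm e^{C(t-s)/B}-1$ and $|\Gamma|\le g^2\sum_{r=s+1}^t\varepsilon_r$. If $t-s\le2N/B$, then*

$$\mathbb P(\Pi_{s,t}\notin[c,C])\le C(t-s)/B.\tag{7}$$

*Proof.* With $\psi_r:=Q_{r,t}1$, the identity holds by telescoping for

$$\Xi:=\prod_{r=s+1}^t\frac{z_r\hat\pi_r(\psi_r)}{\tilde\pi_{r-1}(\psi_{r-1})},\qquad\Gamma:=\sum_{r=s+1}^t\log\frac{\tilde\pi_r(\psi_r)}{\hat\pi_r(\psi_r)}.$$

Given $\mathcal F_{r-1}$, the $r$th factor of $\Xi$ has mean $1$ and variance at most $g^6S_{r-1}\le C/B$. The bound on $\Gamma$ follows from $\psi_r\in[1/g,g]$.

If $t-s\le2N/B$, then $\sum_r\varepsilon_r\le2$ and each $\varepsilon_r\le1/4$. Hence $\Pi_{s,t}\in[c,C]$ whenever $|\Xi-1|\le1/2$. Chebyshev's inequality gives (7) for $t-s\le B$, and (7) is trivial otherwise. □

*Proof (of Theorem 1).* Let $k:=\lfloor N/(4B)\rfloor\ge N/(8B)$. Before resampling at time $t$, at most $tB$ particles have positive weight. Hence $\varepsilon_t=0$ for $t\le k$.

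For $t>k$, put $s:=t-k$. Let $q$ be a constant such that $\mathbb P(\Lambda_{s,t}^n>q\mid\mathcal F_s)\le1/4$ for all $n$. By conditional independence and Chebyshev's inequality, at most $N/2$ indices have $\Lambda_{s,t}^n>q$, except with probability $4/N$. At most $kB\le N/4$ indices are discarded between times $s$ and $t$. This leaves at least $N/4\ge B$ indices.

By (2), (7) and Lemma 3(i), these indices have $W_t^n\le Cq/B$, except with total probability $Ck/B$. The $B$ lightest particles then have total weight at most $Cq$. On the exceptional event, we still have $\varepsilon_t\le B/N\le1/k$. Therefore

$$\mathbb E[\varepsilon_t^2]\le\mathbb E[\varepsilon_t]\le C(q+1/B).\tag{8}$$

By (5) and Markov's inequality, we may take $q=C\mathrm e^{-ck}$. By (6),

$$\mathbb P(\Lambda_{s,t}^n>1/N\mid\mathcal F_s)\le C\mathrm e^{-ck/\overline\tau_N},$$

so we may take $q=1/N$ if $B\le cN/\overline\tau_N$ with $c$ small enough. Since $S_r\le C/B$ for all $r$, Lemma 1 gives all the MSE bounds.

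For the likelihood, we may assume $T\le B$. Since $Q_{0,T}1\equiv1$, Lemma 4 gives $\widehat{\mathcal Z}_T/\mathcal Z_T=\Xi\mathrm e^\Gamma$. Here $\mathrm{var}[\Xi]\le CT/B$, and $\mathbb E|\Gamma|\le CT/B$ by (8). The probability in the theorem is at most $\mathbb P(|\Xi-1|>x/4)+\mathbb P(|\Gamma|>x/2)\le CT/(Bx^2)$. □

### A.3 Lower bound

*Proof (of Proposition 1).* Set $\beta_1:=1/(4g^2)$ and $\beta_0:=c_1\beta_1^\alpha/(2g)$. Let $D_0:=\{G_t\le\beta_0\}$, $D_1:=\{\beta_0<G_t\le\beta_1\}$ and $p_i:=\pi_t(D_i)$. Then $c_1\beta_0^\alpha\le p_0\le g\beta_0$, and hence $p_1\ge c_1\beta_1^\alpha/2$. Moreover,

$$p_1\le g\beta_1\sup_xM_t(x,D_1)\le\tfrac14\inf_xM_t(x,D_1).$$

The fraction of the particles $X_t^{1:N}$ in $D_1$ thus has mean at least $4p_1$. It is therefore at least $2p_1$ with probability at least $2p_1$.

On this event there are two cases. If all particles in $D_1$ survive, then $\tilde\pi_t(D_1)\ge2p_1$. Otherwise, greediness forces $\tilde\pi_t(D_0)=0$. Adding the errors for the two indicator functions gives $2\,\mathrm{MSE}(\tilde\pi_t)\ge2p_1\min\{p_0,p_1\}^2$. □

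**Lemma 5.** *If $\pi$ is a non-atomic probability measure and $\mu$ is a random probability measure with finite support, then $\|\mu-\pi\|^2\ge\mathbb E[\sum_x\mu(\{x\})^2]$.*

*Proof.* Partition $\mathsf X$ into finitely many sets $A$ with $\pi(A)\le\eta$. Averaging over test functions with independent random signs on these sets gives

$$\|\mu-\pi\|^2\ge\mathbb E\sum_A(\mu(A)-\pi(A))^2\ge\mathbb E\sum_x\mu(\{x\})^2-2\eta.$$

Now let $\eta\to0$. □

*Proof (of Theorem 2).* Write $e_t:=\mathrm{MSE}(\tilde\pi_t)$, $\bar e:=T^{-1}\sum_{t=1}^Te_t$ and $m:=\min\{T,\underline\tau_N\}$. Let $J_t$ be the number of survivors at time $t$. Lemma 5 gives

$$e_t\ge\mathbb E[S_t]\ge1/N,\qquad e_t\ge\mathbb E[1/J_t].\tag{9}$$

By (1) and (9), we may assume that $N$ and $T$ exceed any given constant and that $\bar e\le(\log N)/N$.

*Step 1: the truncated mass is polynomially small.* Set $\delta:=1/(12\alpha+2)$ in Case (a) and $\delta:=\gamma/4$ in Case (b). For $t\ge2$, let

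$$E_t:=\{|z_t-1|\le N^{-\delta},\ \varepsilon_t\le2N^{-3\delta}\}.$$

We claim that

$$\frac1T\sum_{t=2}^T\mathbb P(E_t^{\mathrm c})\le CN^{-\delta}\log N.\tag{10}$$

Given $\mathcal F_{t-1}$, the variable $z_t-1$ has mean $(\tilde\pi_{t-1}-\pi_{t-1})(Q_{t-1,t}1)$ and variance at most $g^2S_{t-1}$. Hence

$$\mathbb P(|z_t-1|>N^{-\delta})\le2g^2N^{2\delta}e_{t-1}.\tag{11}$$

In Case (b), (10) follows from (11) and Markov's inequality for $\varepsilon_t$.

In Case (a), let $D:=\{G_t\le N^{-6\delta}/g\}$ and $p:=\pi_t(D)\ge cN^{-6\alpha\delta}$. The weight placed in $D$ by particles which were previously heavy is

$$\Sigma:=\sum_nw_t^n\,\mathbb I\{X_t^n\in D,\ \widetilde W_{t-1}^n>N^{-1+3\delta}\}.$$

By (3), $\mathbb E[\Sigma\mid\mathcal F_{t-1}]\le gpN^{1-3\delta}S_{t-1}$. Markov's inequality, (9) and $12\alpha\delta=1-2\delta$ give

$$\begin{aligned}
\mathbb P(J_t<N^{1-\delta})&\le N^{1-\delta}e_t,\\
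\mathbb P(\Sigma>pN^{-\delta}/8)&\le8gN^{1-2\delta}e_{t-1},\\
\mathbb P(\tilde\pi_t(D)<p/2)&\le4e_t/p^2\le CN^{1-2\delta}e_t.
\end{aligned}$$

Suppose that none of these three events occurs, nor the event in (11). Then $z_t\ge1/2$. The survivors are the $J_t$ heaviest particles, so $1-\varepsilon_t\ge J_t/N$ and $\tilde z_t\ge N^{-\delta}/2$.

If a discarded particle had $w_t^n>N^{-1-3\delta}$, then so would every survivor. Since $\bar G_t\le N^{-6\delta}$ on $D$, every survivor in $D$ would then be counted in $\Sigma$. This would give $\tilde\pi_t(D)\le\Sigma/\tilde z_t\le p/4$, a contradiction. Hence $z_t\varepsilon_t\le N^{-3\delta}$, and $E_t$ occurs.

We conclude that $\mathbb P(E_t^{\mathrm c})\le CN^{1-\delta}(e_{t-1}+e_t)$, which proves (10).

*Step 2: few heavy particles are born.* Put $\theta:=N^{-1-3\delta}$ and $a:=N^{-1-\delta}$. Let $H_t$ be the number of particles newborn at time $t$ with weight at least $a$. Define

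$$\varphi(v):=\log\big(1+\min\{v,a\}/\theta\big),\qquad\Delta:=\varphi(a)\in[2\delta\log N,\log N].$$

The function $\varphi$ is concave and non-decreasing, with $0\le\varphi(v)\le\min\{v/\theta,\Delta\}$. For $y\in[0,1]$ and integers $K\ge1$, it satisfies

$$\varphi(yv)\ge\varphi(v)-\min\{\log(1/y),\Delta\},\tag{12}$$

$$K\varphi(v/K)\ge\varphi(v)+(K-1)\Delta\,\mathbb I\{v/K\ge a\}.\tag{13}$$

Consider $V_t:=\sum_n\varphi(\widetilde W_t^n)\in[0,N\Delta]$. On $E_t$, the copies of survivor $n$ share the weight $w_t^n/\tilde z_t\ge w_t^n/g$. Also on $E_t$, the sum of $\varphi(w_t^n)$ over the discarded particles is at most $z_t\varepsilon_t/\theta\le4N$. So (12), (13) and $\bar G_t\ge G_t$ give, on $E_t$,

$$\begin{aligned}
V_t&\ge\Delta H_t+\sum_n\varphi(w_t^n)-(4+\log g)N\\
&\ge\Delta H_t+V_{t-1}-(4+\log g)N-\sum_n\min\{\log(1/G_t(X_t^n)),\log N\}.
\end{aligned}$$

The last sum has mean at most $N\log N/(c_0\underline\tau_N)$. By (1), the term $(4+\log g)N$ is at most a constant multiple of this bound. Outside $E_t$, we have $V_t\ge\Delta H_t+V_{t-1}-2N\Delta$.

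Take expectations, sum over $t$ and divide by $T\Delta$. With (1) and (10), we obtain

$$\frac1T\sum_{t=2}^T\mathbb E[H_t]\le CN\Big(\frac1T+\frac1{\underline\tau_N}+N^{-\delta}\log N\Big)\le\frac{CN}m.\tag{14}$$

*Step 3: births bound the effective sample size.* Let $R_t:=\sum_n(\widetilde W_t^n)^{1/2}\le\sqrt N$. Fix $k$ such that the bound in (5) is at most $1/4$ when $t-s=k$. On $E_r$, we have $\tilde z_r\ge1-3N^{-\delta}$. We may assume that $(1-3N^{-\delta})^k\ge1/4$.

Let $k<t\le T$ and $s:=t-k$. For each index $n$, apply (2) from the last time in $(s,t]$ at which it was newborn, or from $s$ if there is no such time. On $E_{s+1}\cap\dots\cap E_t$, this gives

$$R_t\le2\sum_n(\widetilde W_s^n\Lambda_{s,t}^n)^{1/2}+2\sum_{r=s+1}^t\ \sum_{n\text{ newborn at }r}(\widetilde W_r^n\Lambda_{r,t}^n)^{1/2}.$$

By the Cauchy–Schwarz inequality, the sum of $(\widetilde W_r^n)^{1/2}$ over the newborn particles is at most $H_r^{1/2}+N\sqrt a$. Conditioning on $\mathcal F_s$ and $\mathcal F_r$, respectively, and using (5), we find

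$$\mathbb E[R_t]\le\tfrac12\mathbb E[R_{t-k}]+C\sum_{r=t-k+1}^t\Big(\mathbb E[H_r^{1/2}]+N^{(1-\delta)/2}+\sqrt N\,\mathbb P(E_r^{\mathrm c})\Big).$$

Sum over $k<t\le T$, and use $R_t\le\sqrt N$ for $t\le k$. Then (10), (14) and Jensen's inequality yield

$$\frac1T\sum_{t=1}^T\mathbb E[R_t]\le C\sqrt N\Big(\frac1T+\frac1{\sqrt m}+N^{-\delta/2}\Big)\le C\sqrt{N/m}.$$

Finally, Hölder's inequality gives $1=\sum_n\widetilde W_t^n\le R_t^{2/3}S_t^{1/3}$, that is, $R_t\ge S_t^{-1/2}$. By (9) and Jensen's inequality, the left-hand side of the last display is at least $\bar e^{-1/2}$. Hence $\bar e\ge cm/N$. □

*Proof (of Proposition 2).* Let $\psi:=Q_{t,t+1}1$ and $\Psi(\mu)(f):=\mu(\psi f)/\mu(\psi)$, so that $\pi_{t|t+1}=\Psi(\pi_t)$. By (3) and (4), both $\Psi$ and its inverse are $2g^2$-Lipschitz in $\|\cdot\|$. The conditional variance argument of Lemma 1 gives

$$\|\hat\pi_{t|t+1}-\Psi(\tilde\pi_t)\|\le2g^2\mathbb E[S_t]^{1/2}.$$

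It therefore suffices to show that both MSEs are at least $c\,\mathbb E[S_t]$. For $\tilde\pi_t$, this follows from Lemma 5. For $\hat\pi_{t|t+1}$, use Lemma 5 together with $W_{t+1}^n\ge\widetilde W_t^nG_{t+1}(X_{t+1}^n)$ and $M_{t+1}(G_{t+1}^2)\ge c_0^2$. □

### A.4 Truncated mass

*Proof (of Theorem 3).* The moment assumption, (5) and Jensen's inequality give

$$c(v-u)-C\le L_{u,v}\le C(v-u),\qquad u\le v.\tag{15}$$

Fix a small $\eta\in(0,1/2)$; the constants $c,C$ do not depend on it. Let $s:=t-1-\lceil(1+\eta)\ell\rceil$. For large $N$, we have $t-s\le2\ell$ and hence $s\ge0$. Call an index $n$ *regular* if

$$|\log\Lambda_{u,v}^n+L_{u,v}|\le\eta\ell\quad\text{for all }s\le u\le v\le t.$$

*Step 1: almost all indices are regular.* Fix $n$ and $u<v$, and let $Y$ be the chain defining $\Lambda_{u,v}^n$. Put

$$f_r:=\log\bar G_r-\mathbb E[\log\bar G_r(X_r)],\qquad h_r(x):=\sum_{j=r+1}^v\mathbb E[f_j(X_j)\mid X_r=x].$$

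The functions $M_jf_j$ are uniformly bounded, and each kernel contracts oscillations by $1-c_0$. Each summand of $h_r$ has prior mean zero, so $|h_r|\le C$. Now

$$\log\Lambda_{u,v}^n+L_{u,v}=h_u(Y_u)+\sum_{r=u+1}^vd_r,\qquad d_r:=f_r(Y_r)+h_r(Y_r)-h_{r-1}(Y_{r-1}).$$

The $d_r$ are martingale differences with bounded eighth moments. The inequality $\mathbb E|\sum_rd_r|^8\le C\,\mathbb E(\sum_rd_r^2)^4$ of Burkholder (1973) thus bounds the eighth moment of the left-hand side by $C\ell^4$.

By a union bound over $(u,v)$, the expected number of irregular indices is at most $C\eta^{-8}N\ell^{-2}=\mathrm o(B)$. Also apply (7) to each $\Pi_{s,v}$, and use $\ell^2/B\to0$. It follows that, with probability tending to one,

$$\text{at most }\eta B/4\text{ indices are irregular, and }\ \Pi_{u,v}\in[c,C]\ \text{ for all }s\le u\le v\le t.$$

We work on this event, with $N$ large.

*Step 2: upper bound.* Let $u:=t-\lfloor\ell\rfloor+1$. At most $N-2B$ indices are discarded strictly between $u$ and $t$. By (2) and Lemma 3(i), at least $B$ regular indices therefore have

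$$W_t^n\le CB^{-1}\exp(-L_{u,t}+\eta\ell).$$

Consequently,

$$\varepsilon_t\le C\exp(-L_{u,t}+\eta\ell).\tag{16}$$

For small $\eta$, (15) shows that these $B$ weights are below $1/(2\mathrm eN)$. By Lemma 3(iii), exactly $B$ particles are discarded at time $t$.

*Step 3: lower bound.* Let $y_v:=N^{-1}\exp(-L_{s,v})$, which is at most $C/N$ by (15). Suppose that a regular index $n$ is newborn or split at some time in $(s,v)$, where $v\le t$. Apply the equality case of (2) from the last such time. Lemma 3(ii) and (15) then give

$$W_v^n\ge c\,y_v\mathrm e^{-\eta\ell}.\tag{17}$$

We claim that there is a time $r\in(s,t)$ at which every survivor has weight at least $c\,y_r\mathrm e^{-\eta\ell}$. If some step in $(s,t)$ discards fewer than $B$ particles, this follows from Lemma 3(iii).

Otherwise, at least $(1+\eta)N$ births occur in $(s,t)$, and at most $\eta N/2$ of them occur at irregular indices. So some regular index is newborn twice. It is discarded at the second of these times, $r$, when its weight satisfies (17). Greediness proves the claim.

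By the claim and Lemma 3(ii), $\widetilde W_r^n\ge c\,y_r\mathrm e^{-\eta\ell}$ for all $n$. Hence every regular index has $W_t^n\ge c\,y_t\mathrm e^{-2\eta\ell}$. This follows from (17) if it is newborn or split in $(r,t)$, and from the equality case of (2) otherwise. At least $B/2$ regular indices are discarded at time $t$, so

$$\varepsilon_t\ge c\,\ell^{-1}\exp(-L_{s,t}-2\eta\ell).\tag{18}$$

By (15), both $L_{u,t}$ in (16) and $L_{s,t}$ in (18) are within $C\eta\ell$ of $L_{t-\lfloor\ell\rfloor,t}$ for large $N$. Therefore $|\log\varepsilon_t+L_{t-\lfloor\ell\rfloor,t}|\le C\eta\ell$ with probability tending to one. Since $\eta$ can be arbitrarily small, the theorem follows. □
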